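# Uniform Lipschitz Property of Monotone P-Splines in Several Variables: A Logarithmic Threshold for the First-Order Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform convergence of monotone penalized splines rests on a Lipschitz bound for the optimal spline coefficients in the $\ell_\infty$-norm. This paper studies the best such constant $\kappa$ for tensor-product B-splines of degree $p\ge1$ in $d$ variables, with ordered coefficients, $K$ knot intervals per axis, and a first-order difference penalty of normalized weight $\lambda$. For $d=1$ and $\lambda\ge 8p^2(p+1)$, the constant is exactly one. For every $d$, we show that $\kappa\le (K+p)^{C/\lambda}$ once $\lambda$ exceeds a constant. Both results hold for arbitrary knots and design points. Hence the uniform Lipschitz property holds in every dimension when $\lambda$ is at least of order $\log K$. This order is optimal up to a factor $\log\log K$ when $d\ge2$ and $(d,p)\neq(2,1)$: there are periodic knots and designs for which $\kappa\to\infty$ whenever $\lambda=o(\log K/\log\log K)$. For all but finitely many of these pairs $(d,p)$, equally spaced knots and designs have the same defect. Sup-norm risk bounds over monotone Hölder classes are derived for equally spaced knots and balanced designs.

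## 1 Introduction

Dose–response surfaces, production functions and calibration maps are often known to increase in each argument. We consider the estimation of a function $f:[0,1]^d\to\mathbb R$, nondecreasing in each variable, from observations $y_i$ at design points $x_i$, $i=1,\dots,n$. A convenient estimator is the monotone P-spline. It expands $f$ in B-splines, penalizes differences of adjacent coefficients, and requires the coefficients to be ordered; see [1, 4] for multivariate versions. The coefficients are a piecewise linear function of the data. Control of the estimator on the closed cube is obtained from an $\ell_\infty$-Lipschitz constant for this function that does not grow with the number of knots.

Shen and Wang [13, Theorem 3.1] proved this *uniform Lipschitz property* for $d=1$, the first-order penalty, and equally spaced knots and design points. Their constant is one for degree $p=0$. For $p=1$ they require a large penalty and many observations per knot, and for $p\ge2$ they require the penalty to grow like a power of the number of knots. The property was later obtained for convex splines [7, 16]. Lebair and Shen [5] used Shadrin's theorem [12] to treat unpenalized splines of order $k$ under a $k$th derivative constraint, with quasi-uniform knots and dense designs; see also [6]. These results are univariate, and the optimal constant for P-splines of positive degree is not identified there. In several variables, ordinary isotonic regression is an $\ell_\infty$-contraction by the min–max formula [11]. That formula is lost for splines of positive degree, whose Gram matrix has positive off-diagonal entries. We know of no earlier uniform Lipschitz result for multivariate monotone splines of positive degree.

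The contributions of this paper, all for the first-order penalty and $p\ge1$, are as follows.

- In one variable, the Lipschitz constant with respect to local averages of the data is exactly one for $\lambda\ge8p^2(p+1)$, and the estimator is order preserving. Nothing is assumed about the knots, the design or the sample size.

- In any dimension, and again for all knots and designs, the constant is bounded when $\lambda$ is at least of order $\log K$. It tends to one when $\lambda/\log K\to\infty$.

- For $d\ge2$ and $(d,p)\ne(2,1)$, a growing penalty is necessary. For suitable periodic knots and designs, the constant grows like a power of $K$ for each fixed $\lambda$, and it is unbounded for $\lambda=o(\log K/\log\log K)$. Equally spaced knots and designs serve for all but finitely many $(d,p)$.

Some of the tools are borrowed. The reduction to linear selection functions follows [3, 5, 13]. Testing an equation against a power of its solution goes back to Moser [9]. We combine it with the Stroock–Varopoulos inequality [15], as is done for form-bounded perturbations of Markov generators [8]. The window norm in Section 4 is modeled on that of Yang and Barber [17]. A different two-dimensional failure of sup-norm stability, for $L_2$-projections on triangulations, is due to Oswald [10].

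Section 2 formulates the estimator and describes its linear pieces. Section 3 states and proves the main theorem. Section 4 derives uniform convergence rates, and Section 5 lists what remains open.

## 2 Problem Formulation and Optimality Conditions

Fix $p\ge1$. On each axis take $K$ knot intervals and the $N=K+p$ B-splines of degree $p$. Their tensor products $B_k$ are indexed by the grid $V=\{1,\dots,N\}^d$. They are nonnegative, sum to one on $[0,1]^d$, and satisfy $B_kB_l=0$ if $\|k-l\|_\infty>p$. Let $D$ be the matrix that lists the differences $b_{k+e_i}-b_k$ along the edges of $V$, and let $\Omega=\{b:Db\ge0\}$. For $b\in\Omega$, the spline $\sum b_kB_k$ is nondecreasing in each variable. The estimator is $\hat f=\sum\hat b_kB_k$, where $\hat b$ minimizes
$$\sum_{i=1}^n\Big(y_i-\sum_k b_kB_k(x_i)\Big)^2+\lambda^*\|Db\|_2^2\quad\text{over }\Omega .$$
With $X=[B_k(x_i)]_{i,k}$ and $\beta=\max_k\sum_iB_k(x_i)$, put
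$$\Gamma=\frac{X^TX}{\beta},\quad \lambda=\frac{\lambda^*}{\beta},\quad \bar y=\frac{X^Ty}{\beta},\quad A=\Gamma+\lambda D^TD,\quad m=\Gamma\mathbf 1,\quad M=\operatorname{diag}(m).$$
Then $0\le m_k\le1$, $A\mathbf 1=m$, and
$$\hat b(\bar y)=\arg\min_{b\in\Omega}\ \tfrac12b^TAb-b^T\bar y. \tag{1}$$
The matrix $A$ is positive definite for $\lambda>0$. We allow $\lambda=0$ when $X$ has full column rank. For $Z\subseteq V$, write $m(Z)=\sum_{k\in Z}m_k$.

Let $\kappa$ be the least constant such that
$$\|\hat b(\bar y+Mz)-\hat b(\bar y)\|_\infty\le\kappa\|z\|_\infty\qquad\text{for all }\bar y,z\in\mathbb R^V. \tag{2}$$
Taking $z=\mathbf 1$ gives $\kappa\ge1$. Since $\bar y_k/m_k$ is a weighted average of the observations when $m_k>0$, any two data sets satisfy $\|\hat f^1-\hat f^2\|_\infty\le\kappa\|y^1-y^2\|_\infty$.

We call the design *balanced* if $\min_km_k\ge m_*$ for a constant $m_*>0$. The Lipschitz constant of $\bar y\mapsto\hat b$ then lies between $\kappa$ and $\kappa/m_*$. The setting of [13], with at least two points per knot interval, is balanced, and its normalization of $\lambda$ and $\bar y$ differs from ours by a factor between $1$ and $p+1$.

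A partition $\Pi$ of $V$ is *admissible* if its blocks are the connected components of the level sets of some $\psi\in\Omega$. Let $F$ be the matrix whose columns are the indicators of the blocks, and set
$$T_\Pi=F(F^TAF)^{-1}F^T.$$

**Lemma 2.1.** *The following hold:*

(a) *$\hat b(\bar y^1)-\hat b(\bar y^2)$ is a convex combination of the vectors $T_\Pi(\bar y^1-\bar y^2)$ with $\Pi$ admissible.*

(b) *$\kappa=\max_\Pi\|T_\Pi M\|_\infty$, where the maximum is over admissible $\Pi$.*

(c) *If $u$ is constant on the blocks of an admissible partition and $|\sum_{k\in Z}(Au)_k|\le\delta\, m(Z)$ for every block $Z$, then $\|u\|_\infty\le\kappa\delta$.*

*Proof.* Let $\Pi$ be the partition defined by $b=\hat b(\bar y)$. The constraints on edges between different blocks are inactive. Hence $F^T(Ab-\bar y)=0$, that is, $b=T_\Pi\bar y$. Thus $\hat b$ is a continuous selection from finitely many linear maps. Following it along the segment from $\bar y^2$ to $\bar y^1$ gives (a), and also $\kappa\le\max_\Pi\|T_\Pi M\|_\infty$.

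Conversely, let $\Pi$ come from $\psi\in\Omega$, and let $D_0$ consist of the rows of $D$ for the edges inside blocks. Take $v\in\operatorname{range}F$ near $\psi$ and a vector $\chi>0$. For $\bar y=Av-D_0^T\chi$, the complementarity conditions of (1) hold at $v$, so $\hat b(\bar y)=v=T_\Pi\bar y$. Since the blocks are connected, $\operatorname{range}D_0^T=(\operatorname{range}F)^\perp$. Since $A$ is positive definite, the linear map $(v,\chi)\mapsto\bar y$ is therefore onto, and so open. Thus $\hat b=T_\Pi$ on a nonempty open set, which proves (b).

For (c), choose $z$ constant on blocks with $F^TMz=F^TAu$ and $\|z\|_\infty\le\delta$. Then $u=T_\Pi Mz$. □

The lower bounds use regular knots and designs. A *periodic configuration* consists of knots $\cdots<t_0<t_1<\cdots$ with $t_{i+P}=t_i+1$, and a locally finite $1$-periodic multiset $\mathcal T\subset\mathbb R$. Both are required to be symmetric about $0$, and $\mathcal T$ must contain every knot and a point of every open knot interval. For $i\in\mathbb Z$, let $B_i$ be the B-spline with knots $t_{i-p-1},\dots,t_i$. Given $K$, we use $B_1,\dots,B_N$ and the points of $\mathcal T\cap(t_0,t_K]$ on each axis, form Cartesian products, and rescale to $[0,1]^d$. For $K\ge p$, the matrix $X$ has full column rank by the Schoenberg–Whitney theorem [2]. The configuration is *equally spaced* if $t_i=i$ and $\mathcal T=\mathbb Z/n_0$ for an integer $n_0\ge2$.

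## 3 Uniform Lipschitz Property of Optimal Spline Coefficients

Write $\lambda_+=\lambda+2$ and
$$\zeta=\frac{\log K}{\lambda_+\log\lambda_+}.$$

**Theorem 3.1.** *Let $p\ge1$. The following hold:*

(a) *Let $d=1$ and $\lambda\ge8p^2(p+1)$. For all knots and design points, $\kappa=1$. Moreover, $\bar y^1\ge\bar y^2$ implies $\hat b(\bar y^1)\ge\hat b(\bar y^2)$.*

(b) *Let $d\ge1$, $C_0=dp(2p+1)^d$ and $\lambda\ge2C_0$. For all knots and design points,*
$$\kappa\le N^{(d+1)C_0/\lambda}.$$

(c) *Let $d\ge2$ and $(d,p)\ne(2,1)$. There are a periodic configuration and constants $c,K_0>0$ such that*
$$\kappa\ge e^{c\zeta}=K^{c/(\lambda_+\log\lambda_+)}\qquad\text{for }K\ge K_0,\quad 0\le\lambda\le K^{1/5}.$$
*For all but finitely many such pairs $(d,p)$, this bound holds for every equally spaced configuration.*

(d) *Let $d\ge2$ and $(d,p)\ne(2,1)$. Every equally spaced configuration satisfies $\kappa\ge1+c\min(1,\zeta)$ for $K\ge K_0$ and $0\le\lambda\le K^{1/5}$.*

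*The constants $c$ and $K_0$ depend on $d$ and $p$ only.*

Thus $\kappa$ is bounded when $\lambda$ is at least of order $\log K$, and $\kappa\to1$ when $\lambda/\log K\to\infty$. In the setting of (c), $\kappa\to\infty$ when $\lambda=o(\log K/\log\log K)$. Part (d) shows that (a) does not extend to those dimensions and degrees, even for equally spaced data.

We first outline the proof. The penalty contributes negative off-diagonal entries to $A$, but only between neighbors in $V$. The positive entries of $\Gamma$ at larger distances obstruct the maximum principle. For $d=1$, a Harnack inequality shows that they are harmless (Proposition 3.1). For general $d$, they can be absorbed in an $\ell_q$ estimate with $q$ of order $\lambda$ (Proposition 3.2).

For $d\ge2$, blocks can be long and thin. The value on such a block is set mainly by its two neighbors, but it is shifted by an amount of order $1/\lambda$ by a block that lies beyond them. This gain can be repeated on about $\log K/\log\lambda$ length scales (Proposition 3.3).

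### 3.1 The Case of $d=1$

The blocks are now consecutive intervals $Z_1,\dots,Z_\ell$. Put $\widetilde\Gamma=F^T\Gamma F$ and $\widetilde m=F^Tm$. Then $\widetilde A=F^TAF=\widetilde\Gamma+\lambda\widetilde{\mathcal L}$, where
$$(\widetilde{\mathcal L}g)_i=2g_i-g_{i-1}-g_{i+1},\qquad g_0:=g_1,\quad g_{\ell+1}:=g_\ell .$$
Call $i$ and $j$ *linked* if $Z_i$ and $Z_j$ are at distance at most $p$. Call $i$ *short* if $|Z_i|\le p$. The blocks strictly between two linked blocks contain at most $p-1$ indices in total. Also $\widetilde\Gamma_{ij}=0$ unless $i$ and $j$ are linked, and
$$\sum_j\widetilde\Gamma_{ij}=\widetilde m_i\le|Z_i|,\qquad \sum_{i\le s<j}\widetilde\Gamma_{ij}\le p\quad\text{for each }s. \tag{3}$$
The last bound holds because only the last $p$ indices of $Z_1\cup\dots\cup Z_s$ contribute to the sum.

**Proposition 3.1.** *If $d=1$ and $\lambda\ge8p^2(p+1)$, then every entry of $\widetilde A^{-1}$ is positive.*

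*Proof.* Fix $a$, and regard $g=\widetilde A^{-1}e_a$ as a continuous function of $\lambda>0$. Let $H=2(p+1)$, and consider the property
$$g>0,\qquad g_j<Hg_i\ \text{ whenever $i$ is short and $j$ is linked with $i$}. \tag{4}$$
We have $\widetilde m^Tg=1$ and $\lambda g^T\widetilde{\mathcal L}g\le g_a$. Hence $g$ tends to a positive constant vector as $\lambda\to\infty$, and (4) holds for large $\lambda$. The set of $\lambda$ satisfying (4) is open. It therefore suffices to prove that, for $\lambda\ge8p^2(p+1)$, the non-strict version of (4) implies (4). Assume the non-strict version.

Suppose that $g_i=0$. If $j>i+1$ is linked with $i$, then $i+1$ is short and linked with $j$. So $g_j\le Hg_{i+1}$ for every $j>i$ linked with $i$, and similarly on the left. By (3),
$$0\le(\widetilde Ag)_i\le(pH-\lambda)(g_{i-1}+g_{i+1}).$$
Since $\lambda>pH$, both neighbors vanish. Repeating the argument gives $g=0$, which is impossible. Hence $g>0$.

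Now let $i$ be short, and let $j>i$ be linked with $i$. Then $j-i\le p$. The indices $r=i,\dots,j-1$ are short and linked with $i$, and $\sum_r\widetilde m_r\le2p-1$. For each such $r$, the inequality $(\widetilde Ag)_r\ge0$ yields
$$g_{r+1}-2g_r+g_{r-1}\le\frac{(\widetilde\Gamma g)_r}{\lambda}\le\frac{H\widetilde m_rg_r}{\lambda}\le\frac{H^2\widetilde m_rg_i}{\lambda}.$$
Summing twice and using $g_i-g_{i-1}\le g_i$, we obtain
$$g_j\le\Big(1+p+\frac{p(2p-1)H^2}{\lambda}\Big)g_i<Hg_i .$$
The case $j<i$ is symmetric. □

### 3.2 The Upper Bound in Any Dimension

**Proposition 3.2.** *If $\lambda\ge2C_0$, then $\|T_\Pi M\|_\infty\le N^{(d+1)C_0/\lambda}$ for every partition $\Pi$ of $V$.*

*Proof.* Let $\|z\|_\infty\le1$, $u=T_\Pi Mz$ and $q=\lambda/C_0\ge2$. Define
$$\varphi_k=|u_k|^{q-1}\operatorname{sign}u_k,\qquad v_k=|u_k|^{q/2}\operatorname{sign}u_k .$$
For all $k$ and $l$,
$$\frac2q(v_k-v_l)^2\le(u_k-u_l)(\varphi_k-\varphi_l)\le2(v_k-v_l)^2. \tag{5}$$
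For the left inequality, apply Cauchy–Schwarz to $v_k-v_l=\frac q2\int_{u_l}^{u_k}|s|^{q/2-1}ds$ and use $4(q-1)/q^2\ge2/q$. For the right inequality, let $a=|u_k|$ and $b=|u_l|$. If the signs agree, use $ab^{q-1}+a^{q-1}b\ge2(ab)^{q/2}$. If they differ, use $(a+b)(a^{q-1}+b^{q-1})\le2(a^q+b^q)$.

Join each ordered pair $(k,l)$ with $\Gamma_{kl}>0$ by a shortest grid path. This path has at most $dp$ edges and stays within $\ell_\infty$-distance $p$ of $k$. The row sums of $\Gamma$ are at most one, so the pairs whose paths use a given edge have total weight at most $(2p+1)^d$. By Cauchy–Schwarz,
$$\sum_{k,l}\Gamma_{kl}(v_k-v_l)^2\le C_0\|Dv\|_2^2. \tag{6}$$

Since $\varphi$ is constant on blocks, $\varphi^TAu=\varphi^TMz$. Furthermore,
$$\varphi^T\Gamma u=\sum_km_k|u_k|^q-\frac12\sum_{k,l}\Gamma_{kl}(u_k-u_l)(\varphi_k-\varphi_l).$$
Together with (5) and (6), this gives
$$\sum_km_k|u_k|^q+\Big(\frac{2\lambda}q-C_0\Big)\|Dv\|_2^2\le\sum_km_k|u_k|^{q-1}.$$
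Here $2\lambda/q-C_0=\lambda/q$, and $s^{q-1}-s^q\le1/q$ for $s\ge0$. Therefore
$$0\le\frac\lambda q\|Dv\|_2^2\le\sum_km_k\big(|u_k|^{q-1}-|u_k|^q\big)\le\frac{N^d}q .$$
It follows that $|u_k|\le1$ for some $k$, and that $\|Dv\|_2^2\le N^d/\lambda$. Any two indices are joined by at most $dN$ edges. Since $\lambda\ge4d$ and $N\ge2$,
$$\|v\|_\infty\le1+\big(dN^{d+1}/\lambda\big)^{1/2}\le N^{(d+1)/2}.$$
Raising this to the power $2/q$ completes the proof. □

### 3.3 Lower Bounds for $d\ge2$

Fix a periodic configuration and put $d'=d-1$. For $i,j\in\mathbb Z$, let $G_{ij}$ be proportional to $\sum_{t\in\mathcal T}B_i(t)B_j(t)$, scaled so that the largest row sum is one. Denote the row sums by $\mu_i$, and their mean over a period by $\bar\mu$. For $K\ge p+P$, the matrix $\Gamma$ is the $d$-fold Kronecker power of a matrix whose rows $p+1,\dots,K$ are those of $G$. By symmetry there is an integer $i^*$ with $G_{i^*-i,\,i^*-j}=G_{ij}$.

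For $j\in\mathbb Z^{d'}$, let $j^\pm=\sum_i\max(\pm j_i,0)$, and define
$$U=\{j:j^+\ge2\},\qquad Y=\{j:j^+\le1,\ j^-\le1\}.$$
Fix $i_0\in\mathbb Z$. Let $\xi\in\mathbb Z^{d'}$ be a random vector with independent coordinates, each equal to $s$ with probability $G_{i_0,i_0+s}/\mu_{i_0}$. Set
$$\theta=\mathbb P(\xi\in U),\qquad\omega=\mathbb P(\xi\in Y).$$

**Proposition 3.3.** *Let $d\ge2$ and $\min_i\mu_i\ge\eta>0$. There are $c,K_0>0$, depending on $d,p,P,\eta$ only, such that the following hold for $K\ge K_0$ and $0\le\lambda\le K^{1/5}$:*

(a) *If $\theta\ge\eta$, then $\kappa\ge1+c\min(1,\zeta)$.*

(b) *If $\theta-\omega\ge\eta$, then $\kappa\ge e^{c\zeta}$.*

In this subsection $K$ is large, and all implied constants depend on $d,p,P,\eta$ only. We write the points of $V$ as $(s,j)$ with $j\in\{1,\dots,N\}^{d'}$, and call the restriction of a function to a fixed $s$ a *slice*. The first task is to assemble an admissible partition from prescribed cross-sections.

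Let $R=p+2$. A *pattern* is a nondecreasing map $\pi:\{-R,\dots,R\}^{d'}\to[-\infty,\infty]$ with between one and five finite values, called its *labels*. Suppose that we are given:

- patterns $\pi_1,\dots,\pi_J$ with $J\le\log K$, such that the patterns containing any one label are consecutive and at least two in number;
- a residue modulo $P$ for each pattern;
- positive integers $n_1,\dots,n_J$ with sum at most $N/5$.

Let $\tau^*$ be the largest label of $\pi_1$. Choose integers $o_1>\dots>o_J$ with the given residues such that
$$0\le o_J-R-\lfloor N/2\rfloor<P,\qquad 0\le o_h-o_{h+1}-(2R+2)<P.$$
Let $\mathcal Q=\{\lfloor N/2\rfloor,\dots,o_1+R\}^{d'}$. This cube has side $O(\log K)$.

A nondecreasing map on a cube has the following nondecreasing extension. Assign $-\infty$ to points with some coordinate below the range of the cube, and $+\infty$ to all other outside points. Translate $\pi_h$ to the center $o_h\mathbf 1$, extend it in this way to $\mathcal Q$, and then extend from $\mathcal Q$ to $\{1,\dots,N\}^{d'}$. Call the result $\psi_h$. All the $\psi_h$ agree outside $\mathcal Q$. Inside $\mathcal Q$, $\psi_h(j)>-\infty$ implies $\psi_{h+1}(j)=+\infty$. Hence $\psi_h\le\psi_{h+1}$.

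Define $\psi$ on $V$ by listing its slices in order:

1. The first $\lfloor N/2\rfloor$ slices equal $\tau^*$ where $\psi_1\ge\tau^*$, and $-\infty$ elsewhere.
2. Next come $n_1$ copies of $\psi_1$, then $n_2$ copies of $\psi_2$, and so on. Between the copies of $\psi_h$ and $\psi_{h+1}$, insert one slice $\psi_{h,\tau}=\max(\psi_h,\min(\tau,\psi_{h+1}))$ for each label $\tau$ common to $\pi_h$ and $\pi_{h+1}$, in increasing order of $\tau$.
3. All remaining slices equal $+\infty$.

Then $\psi$ is nondecreasing. Put $Z_\tau=\{\psi=\tau\}$ and $A'=\bar\mu\,G^{\otimes d'}+\lambda\mathcal L'$, where $\mathcal L'$ is the graph Laplacian of $\mathbb Z^{d'}$.

**Lemma 3.1.** *The sets $Z_\tau$ form an admissible partition. Let $w$ be a real function on the labels and $\pm\infty$ with $\|w\|_\infty\le K^{1/5}$. Put $u=w\circ\psi$ and $\rho(\tau)=\sum_{k\in Z_\tau}(Au)_k$. Then:*

(a) *For $\tau\in\{-\infty,\tau^*,+\infty\}$, we have $\rho(\tau)=\big(w(\tau)+O(\lambda_+\|w\|_\infty/K)\big)\,m(Z_\tau)$.*

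(b) *For every other label $\tau$,*
$$\rho(\tau)=\sum_hn_h\Phi_h(\tau)+o(\sqrt K),\qquad \Phi_h(\tau)=\sum_{j:\,\psi_h(j)=\tau}\big(A'(w\circ\psi_h)\big)(j).$$
*With $w\equiv1$, the same formula gives $m(Z_\tau)$.*

*Proof.* Replacing $\pm\infty$ by large finite numbers puts $\psi$ in $\Omega$, so admissibility amounts to connectedness of the $Z_\tau$. The set $Z_{-\infty}$ is a lower set and $Z_{+\infty}$ is an upper set, so both are connected.

Let $\tau$ be common to $\pi_h$ and $\pi_{h+1}$. In the slice $\psi_{h,\tau}$, the label $\tau$ occupies
$$W=\{j:\psi_h(j)\le\tau\le\psi_{h+1}(j)\}\subseteq\mathcal Q .$$
This set contains every point lying between two comparable points of it. Let $j^0=(o_{h+1}+R+1)\mathbf 1$. Then $\psi_h(j^0)=-\infty$ and $\psi_{h+1}(j^0)=+\infty$, so $j^0\in W$. For $j\in W$, the coordinatewise minimum $j\wedge j^0$ satisfies $\psi_h(j\wedge j^0)=-\infty$ and $\psi_{h+1}(j\wedge j^0)=\psi_{h+1}(j)$. Hence it lies in $W$, and $W$ is connected.

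Each $Z_\tau$ meets every line $\{j=\text{const}\}$ in an interval. If a slice $\psi_{h,\tau'}$ takes the value $\tau$ at $j$, then $\tau=\tau'$, $\tau=\psi_h(j)$ or $\tau=\psi_{h+1}(j)$. Since each label occurs in at least two consecutive patterns, every point with label $\tau$ is joined along its line to one of the sets $W$ for $\tau$. Successive sets $W$ are joined through the pattern that they share. The part of $Z_{\tau^*}$ in the first $\lfloor N/2\rfloor$ slices is the product of an interval and an upper set, and it is adjacent to the rest of $Z_{\tau^*}$. Hence all the $Z_\tau$ are connected.

Each block in (a) contains a fixed positive fraction of $V$, so its mass is at least a constant times $N^d$. It meets each axis-parallel line in an interval, so it has at most $2dN^{d-1}$ boundary edges. Since $A\mathbf 1=m$,
$$\rho(\tau)-w(\tau)m(Z_\tau)=\sum_{k\in Z_\tau,\ l\notin Z_\tau}A_{kl}(u_l-u_k)=O(\lambda_+\|w\|_\infty N^{d-1}).$$
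This proves (a).

If the slices $s-p,\dots,s+p$ are all copies of $\psi_h$, then for $j\in\mathcal Q$,
$$(Au)(s,j)=\big((\mu_sG^{\otimes d'}+\lambda\mathcal L')(w\circ\psi_h)\big)(j).$$
Sum this identity over complete periods in $s$. Only $O(J)$ slices meeting $Z_\tau$ are left over, and each contains at most $|\mathcal Q|$ of its points. The error is thus $O(\lambda_+K^{1/5}(\log K)^d)=o(\sqrt K)$. □

The numbers $\Phi_h(\tau)$ do not depend on $n_1,\dots,n_J$. They vanish unless $\tau$ is a label of $\pi_h$, and they satisfy
$$\Phi_h(\tau)=O(\lambda_+\|w\circ\psi_h\|_\infty). \tag{7}$$
Suppose that $\pi_h$ takes the label $\tau$ at the origin only, and that $o_h\equiv i_0\pmod P$. With $\nu=\bar\mu\mu_{i_0}^{d'}\in[\eta^d,1]$, we then have
$$\Phi_h(\tau)=\nu\,\mathbb E\,w(\pi_h(\xi))+\lambda\sum_{j=\pm e_i}\big(w(\tau)-w(\pi_h(j))\big). \tag{8}$$
If instead $o_h\equiv i^*-i_0$, then (8) holds with $-\xi$ in place of $\xi$.

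Two kinds of patterns are needed. Let $-\infty\le\alpha_1<\alpha_2<\alpha_3<\alpha_4\le\alpha_5\le+\infty$. Both kinds take the value $\alpha_2$ at $0$, $\alpha_1$ at the points $-e_i$, $\alpha_3$ on the rest of $Y$, and $-\infty$ outside $Y\cup U$. They differ on $U$:

- The *first kind* equals $\alpha_4$ on $U$, except that it equals $\alpha_5$ at $R\mathbf 1$.
- The *second kind* equals $\alpha_3$ on $U$, except that it equals $\alpha_4$ at $R\mathbf 1-e_1$ and $\alpha_5$ at $R\mathbf 1$.

Both are nondecreasing, because $U$ and $Y\cup U$ are upper sets and $Y$ consists of $0$, the points $\pm e_i$, and the points $e_i-e_l$. The vector $\xi$ never equals either exceptional point, since $\|\xi\|_\infty\le p$.

*Proof of Proposition 3.3.* Let $\varepsilon\in(0,1/5)$ be a small constant, on which the $O(\cdot)$ constants below do not depend. Put
$$\Lambda=\lceil\lambda_+/\varepsilon\rceil,\qquad L_0=\Big\lfloor\frac{\log K}{4\log\Lambda}\Big\rfloor .$$
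For large $K$ we have $L_0\ge1$, and $L_0/\lambda_+$ is at least a constant multiple of $\zeta$. We use $L\le L_0$ *stages*. Stage $k$ consists of two patterns whose numbers of copies add up to
$$\ell_k=\lceil\sqrt K\,\rceil\Lambda^{L-k},\qquad k=1,\dots,L.$$
Then $J=2L\le\log K$ and $\sum_k\ell_k=O(K^{3/4})$, so Lemma 3.1 applies.

(a) Let $L=\min(L_0,\lfloor\lambda_+\rfloor)$. Set $\tau_{-1}=-\infty$ and $\tau_k=(-1)^k/(k+2)$ for $k\ge0$. For $k\ge1$, $\tau_k$ lies strictly between $\tau_{k-1}$ and $\tau_{k-2}$. In stage $k$, use twice the pattern of the first kind with
$$\alpha_2=\tau_k,\qquad\{\alpha_1,\alpha_3\}=\{\tau_{k-1},\tau_{k-2}\},\qquad\alpha_4=\alpha_5=+\infty,$$
and with residue $i_0$. Here $\tau^*=\tau_0$. Define
$$w(-\infty)=1,\qquad w(+\infty)=0,\qquad w(\tau_k)=1+k\varepsilon/\lambda_+\quad(0\le k\le L).$$

By (8), both patterns of stage $k$ satisfy
$$0\le\Phi_h(\tau_k)\le\nu(1-\theta)(1+\varepsilon)+4d\varepsilon .$$
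By (7), the later stages contribute $O(\lambda_+\ell_k/\Lambda)=O(\varepsilon\ell_k)$ to $\rho(\tau_k)$. Also $m(Z_{\tau_k})\ge\nu\ell_k(1-o(1))$. Since $\theta\ge\eta$, a sufficiently small $\varepsilon$ gives $|\rho(\tau_k)|\le m(Z_{\tau_k})$ for $1\le k\le L$. The other three blocks are covered by Lemma 3.1(a). Lemma 2.1(c) now yields
$$\kappa\ge\frac{1+\varepsilon L/\lambda_+}{1+O(\lambda_+/K)}\ge1+\frac{\varepsilon L}{4\lambda_+},$$
where we used $\lambda_+^2=o(K)$. This proves (a).

(b) Let $L=L_0$. For $k\ge-3$, set
$$\tau_k=(-1)^{k+1}\Big(2+\frac{(-1)^{\lfloor k/2\rfloor}}{k+5}\Big).$$
These numbers are distinct, negative for even $k$, and positive for odd $k$. For $k\ge1$, $\tau_k$ lies strictly between $\tau_{k-2}$ and $\tau_{k-4}$.

For even $k$, let $\alpha_1<\dots<\alpha_5$ be the numbers $\tau_{k-4},\dots,\tau_k$ in increasing order. Then $\alpha_2=\tau_k$, the labels $\alpha_1,\alpha_3$ have even indices, and $\alpha_4,\alpha_5$ have odd indices. Stage $k$ consists of the corresponding patterns of the first and second kind, with residue $i_0$. For odd $k$, form the two patterns from $-\tau_{k-4},\dots,-\tau_k$, replace each pattern $\pi$ by $j\mapsto-\pi(-j)$, and use residue $i^*-i_0$. In every stage, let $n'_k$ and $\ell_k-n'_k$ be the numbers of copies of the two patterns. The $n'_k$ will be chosen below.

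Put $r=1+\varepsilon/\lambda_+$ and $v_k=\max(r^k-1,0)$, and define
$$w(\tau_k)=(-1)^kv_k,\qquad w(\pm\infty)=0.$$
Then $\|w\|_\infty\le r^L\le K^{1/5}$ and $w(\tau^*)=0$. Moreover $|v_l-v_k|=O(\varepsilon r^k/\lambda_+)$ for $|l-k|\le4$. Let $\Phi'_k$ and $\Phi''_k$ be the values of $(-1)^k\Phi_h(\tau_k)$ for the two patterns of stage $k$. By (8),
$$\Phi'_k=\nu(\omega-\theta)v_k+O(\varepsilon r^k),\qquad\Phi''_k=\nu(\omega+\theta)v_k+O(\varepsilon r^k). \tag{9}$$
By Lemma 3.1(b), for $1\le k\le L$,
$$(-1)^k\rho(\tau_k)=n'_k\Phi'_k+(\ell_k-n'_k)\Phi''_k+E_k+o(\sqrt K). \tag{10}$$
The term $E_k$ collects the contributions of stages $k+1,\dots,k+4$. It depends only on the choices made in those stages, and $E_k=O(\varepsilon r^k\ell_k)$ by (7).

Choose $n'_L,n'_{L-1},\dots,n'_1$ in this order. If $r^k<2$, any choice gives $\rho(\tau_k)=O(\ell_k)$. If $r^k\ge2$, then $v_k\ge r^k/2$. For small $\varepsilon$, (9) and the assumption $\theta-\omega\ge\eta$ give
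$$\Phi'_k\le-\eta^{d+1}r^k/4,\qquad\Phi''_k\ge\eta^{d+1}r^k/4 .$$
After decreasing $\varepsilon$ if necessary, the sum of the first three terms on the right of (10) is positive at $n'_k=1$ and negative at $n'_k=\ell_k-1$. It changes by $O(r^k)$ when $n'_k$ increases by one. Some choice therefore makes it $O(r^k)$, and again $\rho(\tau_k)=O(\ell_k)$. In both cases $\rho(\tau_k)=O(m(Z_{\tau_k}))$.

The labels $\tau_{-3},\dots,\tau_0$ occur in stage $1$ and in no stage beyond $4$. In those stages $\|w\circ\psi_h\|_\infty\le v_4=O(1/\lambda_+)$. By (7), each of these labels other than $\tau^*$ satisfies $\rho(\tau)=O(\ell_1)=O(m(Z_\tau))$. The blocks of $\tau^*$ and $\pm\infty$ satisfy $\rho(\tau)=O(m(Z_\tau))$ by Lemma 3.1(a).

Lemma 2.1(c) now gives $\kappa\ge c_1(r^L-1)\ge c_1(e^{c_2\zeta}-1)$ with constants $c_1,c_2>0$. This proves (b) when $\zeta$ exceeds a suitable constant. For smaller $\zeta$, (b) follows from (a) after decreasing $c$. □

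### 3.4 Proof of Theorem 3.1

(a) By Proposition 3.1, every $T_\Pi$ has positive entries, and $T_\Pi M\mathbf 1=T_\Pi A\mathbf 1=\mathbf 1$. Hence $\|T_\Pi M\|_\infty=1$, and both claims follow from Lemma 2.1.

(b) Combine Proposition 3.2 with Lemma 2.1(b).

(c) Take $P$ large and knots $t_i=i/P$, and choose $i_0$ so that $B_{i_0}$ is supported in $(0,1/2)$. If $(d,p)=(2,2)$, move $t_{i_0}$ slightly to the right, and adjust its periodic and mirror images accordingly. Let $\mathcal T$ consist of the knots, the midpoints of the knot intervals, and $n_*$ copies of each point of $\pm x+\mathbb Z$, where $x\in(t_{i_0-1},t_{i_0})$.

Let $n_*\to\infty$ and then $x\to t_{i_0}$. The law of $\xi_1$ converges to $s\mapsto B_{i_0+s}(t_{i_0})$, which is supported on $\{1,\dots,p\}$. If $d\ge3$, it follows that $\theta\to1$. If $d=2$, then $\theta\to1-B_{i_0+1}(t_{i_0})$, where
$$B_{i_0+1}(t_{i_0})=\frac1{p!}<\frac12\quad(p\ge3),\qquad B_{i_0+1}(t_{i_0})=\frac{t_{i_0+1}-t_{i_0}}{t_{i_0+1}-t_{i_0-1}}<\frac12\quad(p=2).$$
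We can thus fix $x$ and $n_*$ with $\theta>1/2$. Since $\omega\le1-\theta$, Proposition 3.3(b) applies.

For an equally spaced configuration, $P=1$ and $\mu_i=1$. Writing $B=B_0$, we have
$$\mathbb P(\xi_1=s)=g_s:=\frac1{n_0}\sum_{t\in\mathbb Z/n_0}B(t)B(t-s)\le\max B .$$
This law is symmetric, so $1-\omega\le2\theta$. Hence $\omega\le1/5$ implies $\theta-\omega\ge1/5$.

Now $B$ is the density of a sum of $p+1$ independent uniform variables. Thus $\max B\le3/4$ for $p\ge2$, and $\max B\to0$ as $p\to\infty$. Since $\omega\le3\max B$, we have $\omega\le1/5$ for all large $p$, whatever $d$ and $n_0$ are. Next, $g_0\le3/4$ for every $p$; for $p=1$ this follows from $g_0=(2n_0^2+1)/(3n_0^2)$. The event $\xi\in Y$ allows at most two nonzero coordinates. Hence $\omega\le1/5$ for all large $d$, whatever $p$ and $n_0$ are. Only finitely many pairs $(d,p)$ remain, and Proposition 3.3(b) applies to all others with $\eta=1/5$.

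(d) Since $d'p\ge2$, we have $\theta\ge g_p^{d'}$. The number $g_p$ is positive for each $n_0\ge2$ and has a positive limit as $n_0\to\infty$. So $\theta$ is bounded below uniformly in $n_0$, and Proposition 3.3(a) applies. □

## 4 Implications for Uniform Convergence

In one variable, the positivity in Proposition 3.1 gives a Lipschitz bound in a weaker norm, which allows the noise to cancel across neighboring coefficients.

**Proposition 4.1.** *Let $d=1$, $\min_km_k\ge m_*>0$, $\lambda\ge8p^2(p+1)$ and $N_\lambda:=\lceil\sqrt\lambda\,\rceil\le N$. There is a constant $C$, depending on $m_*$ only, such that*
$$\|\hat b(\bar y^1)-\hat b(\bar y^2)\|_\infty\le\frac{C\,\Theta}{\sqrt\lambda},\qquad \Theta=\max_I\Big|\sum_{k\in I}(\bar y^1_k-\bar y^2_k)\Big|,$$
*where $I$ ranges over intervals of at most $2N_\lambda$ indices.*

*Proof.* Each row of $T_\Pi$ has the form $\gamma=Fg$ with $g=\widetilde A^{-1}e_a>0$ and $m^T\gamma=1$. Let $\delta_s=g_{s+1}-g_s$ and $S=\sum_s|\delta_s|$. Adding the first $s$ equations of $\widetilde Ag=e_a$ gives
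$$\lambda\delta_s=\Big(\sum_{i\le s}\widetilde m_ig_i-1_{\{a\le s\}}\Big)+E_s,\qquad E_s=\sum_{i\le s<j}\widetilde\Gamma_{ij}(g_j-g_i).$$
The bracket lies in $[0,1]$ for $s<a$ and in $[-1,0]$ for $s\ge a$. By (3), $|E_s|\le p^2\max_i|\delta_i|$ and $\sum_s|E_s|\le p^2S$.

The first bound gives $\max_s|\delta_s|\le2/\lambda$. By the second, the decreases of $g$ before $a$ and its increases after $a$ total at most $p^2S/\lambda$. Hence $S\le2g_a+2p^2S/\lambda$, and so $S\le4g_a$. Summing $m_k\gamma_k$ over $N_\lambda$ consecutive indices that meet $Z_a$, we obtain
$$g_a\le\frac1{m_*N_\lambda}+\frac{2N_\lambda}\lambda\le\frac{1/m_*+4}{\sqrt\lambda}.$$
Split $\{1,\dots,N\}$ into intervals $I$ with $N_\lambda\le|I|\le2N_\lambda$. Summation by parts on each of them gives
$$|\gamma^T(\bar y^1-\bar y^2)|\le\Theta\Big(\sum_I\min_I\gamma+2S\Big)\le\Theta\Big(\frac1{m_*N_\lambda}+8g_a\Big).$$
Lemma 2.1(a) completes the proof. □

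**Theorem 4.1.** *Let the knots be equally spaced and $\min_km_k\ge m_*>0$. Let $y_i-f(x_i)$ be independent $N(0,\sigma^2)$ variables. Suppose that $f$ is nondecreasing in each variable and that $|f(x)-f(x')|\le L_f\|x-x'\|_\infty^\alpha$ with $\alpha\in(0,1]$. Assume $h:=\sqrt\lambda/N\le1/4$. With $C$ depending on $d,p,m_*$ only, the following hold:*

(a) *If $\lambda\ge\max(2C_0,\log N)$, then $\mathbb E\|\hat f-f\|_\infty\le C\big(L_fh^\alpha+\sigma\sqrt{N^d\log N/n}\,\big)$.*

(b) *If $d=1$ and $\lambda\ge8p^2(p+1)$, then $\mathbb E\|\hat f-f\|_\infty\le C\big(L_fh^\alpha+\sigma\sqrt{\log N/(nh)}\,\big)$.*

*Proof.* In both cases $\kappa\le C$ by Theorem 3.1. Compose $f$ with the coordinatewise projection of $\mathbb R^d$ onto $[2h,1-2h]^d$, and convolve with a smooth probability density scaled to $[-h,h]^d$. The resulting function $f_h$ is nondecreasing and satisfies
$$\|f_h-f\|_\infty\le CL_fh^\alpha,\qquad\|\partial_i^2f_h\|_\infty\le CL_fh^{\alpha-2}.$$
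It is constant in the $i$th coordinate on $(-\infty,h]$ and on $[1-h,\infty)$.

Put $b^*_k=f_h(k/N)$. Then $b^*\in\Omega$, so $b^*=\hat b(Ab^*)$, and $\|\sum b^*_kB_k-f\|_\infty\le CL_fh^\alpha$. Since $h\ge2/N$, the first and last differences of $b^*$ along each axis vanish. Therefore
$$\lambda\|D^TDb^*\|_\infty\le CL_f\lambda N^{-2}h^{\alpha-2}=CL_fh^\alpha .$$
It follows that $\mathbb E\bar y-Ab^*=Mz$ with $\|z\|_\infty\le CL_fh^\alpha$. By (2), $\|\hat b(\mathbb E\bar y)-b^*\|_\infty\le CL_fh^\alpha$.

For $I\subseteq V$, the sum $\sum_{k\in I}(\bar y_k-\mathbb E\bar y_k)$ is a centered Gaussian variable. Its variance is at most $\sigma^2|I|/\beta\le\sigma^2|I|N^d/n$. To bound $\hat b(\bar y)-\hat b(\mathbb E\bar y)$, use the Gaussian maximal inequality together with (2) for part (a), and together with Proposition 4.1 for part (b). □

For $d=1$, the stochastic term in [13, (24)] has order $\sqrt{K\log K/n}$. Part (b) replaces $K$ under the root, outside the logarithm, by the inverse bandwidth $1/h$. Taking $h\asymp(\log n/n)^{1/(2\alpha+1)}$ gives the classical sup-norm rate $(\log n/n)^{\alpha/(2\alpha+1)}$ of [14]. This holds for every $N$ above a constant multiple of $1/h$ for which the design is balanced; balance forces $N\le(p+1)n$.

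For general $d$, take $\lambda\asymp\log n$ and choose $N$ to equalize the two terms in (a). For balanced designs this gives the rate $((\log n)^{1+d/2}/n)^{\alpha/(2\alpha+d)}$ on the closed cube, which is the classical rate up to a logarithmic factor.

## 5 Discussions and Conclusions

For the first-order penalty, monotone P-splines behave differently in one and in several variables. In one variable, a fixed penalty depending only on the degree gives the optimal Lipschitz constant one. In several variables, a penalty of order $\log K$ always gives a bounded constant. Apart from the case $(d,p)=(2,1)$, no penalty of order $o(\log K/\log\log K)$ does so for all knots and designs.

Three questions are not settled here. First, the exponents in parts (b) and (c) of Theorem 3.1 differ by a factor $\log\lambda$, so the threshold is located only up to a factor $\log\log K$. Second, the lower bounds do not cover bilinear splines in the plane, and for equally spaced configurations we have not determined which of the finitely many remaining pairs $(d,p)$ are unstable. Third, both upper bounds use the fact that the penalty matrix is a graph Laplacian, so higher-order penalties in several variables will need another method.
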